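# The Price of Backtracking in the Cow Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract— The Cow Path Problem (CPP) with a prior becomes a bandit problem when travel over explored ground is free. This paper determines the largest factor by which that simplification can understate the optimal expected total distance. For any fixed number of agents, the supremum over all numbers of paths and all priors of finite cost is exactly $\kappa=\min_{h>0}2(e^h-1)/h^2\approx3.088$ when there is one goal. It is exactly $e$ when the goals form a Poisson process, the model behind the relaxation of Temple and Frazzoli. With one goal, the factor $\kappa$ is achieved by an index policy that rounds each path's Gittins index to its own random geometric grid. With a coarser grid, this policy costs at most twice the best single-agent search. Deterministic single-agent index policies that treat identical paths alike and favor the current path cannot guarantee less than $3.591$ times the bandit value.**

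## I. Introduction

In the Cow Path Problem (CPP), $k$ agents start at the common origin of $m$ paths and look for a goal that they can recognize only by standing on it. Given a prior on its location, they try to minimize the expected distance walked.

Temple and Frazzoli [12] observed that two simplifications turn the CPP into a multi-armed bandit. The first is to ignore travel over ground that has already been searched. The second is to replace the single goal by goals scattered independently. They kept the second simplification, derived a Whittle index for the resulting problem, and left the effect of that relaxation to future work.

We ask what the first simplification hides. *By what factor can backtracking raise the optimal cost, does the second simplification change that factor, and can an index policy achieve it?* We determine the worst-case factor in both models, find that the two values differ, and give an index policy that achieves the factor for one goal.

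### A. Problem Statement

Let $X_i\in(0,\infty]$ be the distance to the nearest goal on path $i$. We consider two models.

- In the *one-goal CPP*, exactly one $X_i$ is finite. The prior is otherwise arbitrary.
- In the *relaxed CPP*, the goals on the paths form independent Poisson processes with locally integrable intensities $f_i$.

Nothing is observed until a goal is found, so a *policy* is a possibly random choice of $k$ continuous trajectories. Agents may wait, and may turn infinitely often near the start. The cost is the total distance walked until a goal is reached, and is infinite if none is reached. Let $\mathrm{OPT}_k$ be the infimum of the expected cost.

When backtracking is free, only the frontiers matter. A *schedule* is a family of continuous nondecreasing functions $z_i(t)\ge0$ with $\sum_i z_i(t)\le t$. It reaches the point $x$ of path $i$ at time
$$\tau_i(x)=\min\{t:z_i(t)\ge x\},$$
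where $\min\emptyset=\infty$, and its cost is $\tau^*=\min_i\tau_i(X_i)$. The *bandit value* $B$ is the infimum of $\mathbb E[\tau^*]$. This model is also known as expanding search [1].

The frontiers of any policy form a schedule, so $B\le\mathrm{OPT}_k\le\mathrm{OPT}_1$. We call $\mathrm{OPT}_k/B$ the *price of backtracking*, and assume $B<\infty$ throughout. In the relaxed CPP this requires infinite total intensity, so we do not normalize the intensity to a probability density as [12] does.

### B. Results and earlier work

Define
$$\kappa(h)=\frac{2(e^h-1)}{h^2},\qquad \kappa=\min_{h>0}\kappa(h)\approx3.0883,\qquad \beta=\min_{r>1}\frac{1+r}{\ln r}\approx3.5911. \tag{I.1}$$
The first minimum is attained at $h^*\approx1.594$. For each fixed $k$, the supremum of the price over all $m$ and all priors is $\kappa$ in the one-goal CPP (Theorem 4.1) and $e$ in the relaxed CPP (Theorem 4.2). Theorem 3.5 gives the guarantees of our index policy in the one-goal CPP. Theorem 4.3 gives the lower bound $\beta$ for deterministic single-agent index policies that are symmetric and favor the current path.

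The best earlier bound that we know for arbitrary priors is $\beta$. It follows from the tour concatenation of Goemans and Kleinberg [5], which applies to all trees and uses one randomly shifted geometric sequence. That method also underlies the recent study of discounted backtracking in [7].

The constant $\kappa$ comes from competitive analysis. The randomized strategy of Kao, Reif and Tate [10] has competitive ratio $(\kappa+o(1))m$, and Kao, Ma, Sipser and Yin [9] proved it optimal. In our terms, they compare a policy with the single schedule $z_i(t)=t/m$, whereas we must compete with every schedule. Our one-goal lower bound uses a truncation of their prior, and for $k=1$ it is essentially their result.

On trees, $\mathrm{OPT}_1$ itself has a $3.03$-approximation [2] and an approximation scheme [11]. These algorithms are not index policies, and their guarantees are not relative to $B$. The interest of our factor of two is that each path computes its priority alone.

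We borrow three ideas from scheduling: writing delays as an inner product [3], bounding geometric restart strategies spectrally [8], and drawing a separate random offset for each job [6].

## II. Bandit Problems

### A. The index without backtracking

This subsection concerns the one-goal CPP. Let $\mu_i$ be the prior restricted to path $i$, and put $F_i(x)=\mu_i((0,x])$. Let $D\le B$ be the mean distance to the goal.

Suppose that an agent is paid $\gamma>0$ for finding the goal, as in the subsidy scheme of [12], but never pays to return. Let $Z_i(\gamma)$ be the largest maximizer of $\gamma F_i(z)-z$ over $z\geq 0$. It exists by upper semicontinuity, and $Z_i(\gamma)\le\gamma$. The *index* of a point $x>0$ is
$$g_i(x)=\min\{\gamma:Z_i(\gamma)\ge x\}. \tag{II.1}$$
This is the monotone form of the Gittins index [4], measured in distance per unit of probability.

*Lemma 2.1:* $Z_i$ is nondecreasing and right-continuous, so Equation II.1 is well defined. Let $\hat\mu_i(dx)=dx/g_i(x)$. Then $g_i$ is finite $\mu_i$-almost everywhere and has the same distribution under $\mu_i$ and $\hat\mu_i$. Moreover, $\int\varphi\,d\mu_i\ge\int\varphi\,d\hat\mu_i$ for every nondecreasing $\varphi\ge0$.

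*Proof:* Drop the subscript and put $P(\gamma)=F(Z(\gamma))$. Comparing the maximizers for $\gamma<\gamma'$ gives
$$\gamma\,(P(\gamma')-P(\gamma))\le Z(\gamma')-Z(\gamma)\le\gamma'\,(P(\gamma')-P(\gamma)).$$
Hence $P$ and $Z$ are nondecreasing. Since $F$ is right-continuous, $Z(\gamma+)$ is a maximizer for $\gamma$, so both functions are right-continuous. Both vanish at $0+$, and the display gives $dZ=\gamma\,dP$. Also $P(\gamma)\ge F(y)-y/\gamma$ for every $y$, so $P(\infty)=F(\infty)$.

Because $\{g\le\gamma\}=(0,Z(\gamma)]$, the distribution of $g$ is $dP$ under $\mu$ and $dZ/\gamma=dP$ under $\hat\mu$. Finally, if $g(x)=\gamma<\infty$, then $g=\gamma$ on $[x,Z(\gamma)]$, and
$$\hat\mu((0,x])=P(\gamma)-(Z(\gamma)-x)/\gamma\ge F(x).$$
If $g(x)=\infty$, then $\hat\mu((0,x])=F(\infty)$. Thus $\mu$ stochastically dominates $\hat\mu$. ■

Call $\sigma_i(x)=\frac12\ln g_i(x)$ the *level* of $x$. Let $u_i$ be the image of the measure $g_i(x)^{-1/2}dx$ under $\sigma_i$. On finite levels, length is then distributed as $e^{\sigma}u_i(d\sigma)$ and probability as $e^{-\sigma}u_i(d\sigma)$. For an even kernel $Q\ge0$, write
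$$Q_{ij}=\iint Q(\sigma-\sigma')\,u_i(d\sigma)\,u_j(d\sigma'),\qquad \langle Q\rangle=\sum_{i,j}Q_{ij}.$$
Let $G(\delta)=e^{-|\delta|}$ and $D_0=D-\frac12\sum_iG_{ii}$. Sums over $i\ne j$ run over ordered pairs.

*Lemma 2.2:* We have $D_0\ge0$, and
$$B\ge D+\tfrac12\sum_{i\ne j}G_{ij}=D_0+\tfrac12\langle G\rangle,\qquad \mathrm{OPT}_1\ge D+\sum_{i\ne j}G_{ij}. \tag{II.2}$$

*Proof:* By definition,
$$G_{ij}=\iint\min\{1/g_i(x),1/g_j(y)\}\,dx\,dy.$$
Since $g_i$ is nondecreasing, $\frac12G_{ii}=\int x\,d\hat\mu_i\le\int x\,d\mu_i$. This gives $D_0\ge0$.

Fix a schedule of finite expected cost, and let $\Delta_{ij}=\int z_j(\tau_i(x))\,\mu_i(dx)$. By Lemma 2.1, $\tau_i$ is finite $\hat\mu_i$-almost everywhere, and
$$\Delta_{ij}\ge\iint\mathbf 1[\tau_j(y)\le\tau_i(x)]\,\frac{dx\,dy}{g_i(x)}.$$
Of any two points, one is reached no later than the other. Hence $\Delta_{ij}+\Delta_{ji}\ge G_{ij}$.

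The schedule costs at least $D+\sum_{i\ne j}\Delta_{ij}$. A single agent must also return from every path that does not hold the goal, so it pays at least $D+2\sum_{i\ne j}\Delta_{ij}$. ■

### B. Grid policies

All of our policies use one agent and have the following form.

*Definition 2.3:* Fix $h>0$. Give each point a *release time* $r_i(x)\in\mathbb R\cup\{\infty\}$. We require that the points of path $i$ released by time $s$ form a bounded closed initial segment, whose length is $O(e^s)$ as $s\to-\infty$.

Draw independent uniform offsets $U_i\in[0,1)$, and let $\Gamma_i=h(U_i+\mathbb Z)$. The *grid policy* takes the elements of $\bigcup_i\Gamma_i$ in increasing order. At $s\in\Gamma_i$, it walks to the end of the released segment of path $i$ and returns.

Release times only order the excursions and do not measure distance. We will repeatedly use two facts. An interval of length $y$ contains $y/h$ points of $\Gamma_i$ on average. The first point of $\Gamma_i$ at or after a given $b$ is $b+hV$, where $V$ is uniform on $[0,1)$.

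*Definition 2.4:* In the one-goal CPP, the *dithered index policy* is the grid policy with $r_i=\sigma_i$. Its expected cost is denoted by $C_h$.

This policy rounds $g_i$ up to the grid $\{e^{2h(U_i+n)}:n\in\mathbb Z\}$ and explores points in order of their rounded index. The priority of a path therefore depends only on its own prior, frontier and offset. Excursions that cover no new ground can be skipped, which only lowers the cost.

## III. The Price of Backtracking

This section proves the upper bounds. Write $\operatorname{clip}(y)=\min\{1,y^+\}$.

### A. Switching Costs

For a grid policy, let $R_i$ be the first point of $\Gamma_i$ at or after $r_i(X_i)$, with $R_i=\infty$ if no goal on path $i$ is ever released. The search ends during the excursion at $R=\min_iR_i$.

Let $n_i(x)$ be the expected number of times that the agent crosses the point $x$ of path $i$. The expected cost is $\sum_i\int n_i(x)\,dx$.

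*Lemma 3.1:* For any joint distribution of the $X_i$ and almost every $x$,
$$n_i(x)\le\frac2h\int_{r_i(x)}^\infty\mathbb P(R>t,\ X_i>x)\,dt. \tag{III.1}$$

*Proof:* Points that lie beyond $X_i$ or are never released are not crossed. Condition on all the goals, with $X_i>x$, and on all offsets except $U_i$. Put $y=r_i(x)$, $b=r_i(X_i)\ge y$, and $R'=\min_{j\ne i}R_j$.

The point is crossed twice for each element of $\Gamma_i$ in $[y,\min(b,R'))$. It is crossed once more if $R_i<R'$. This has probability $q=\operatorname{clip}((R'-b)/h)$, read as zero if $b=\infty$. The mean number of crossings is therefore
$$\tfrac2h(\min(b,R')-y)^++q.$$
On the other hand,
$$\mathbb E(R-y)^+=(\min(b,R')-y)^++h\,\mathbb E\min(q,V),$$
and $\mathbb E\min(q,V)=q-q^2/2\ge q/2$. So the mean number of crossings is at most $\frac2h\mathbb E(R-y)^+$. Removing the conditioning gives Equation III.1. ■

*Theorem 3.2:* For any joint distribution of the $X_i$, $\mathrm{OPT}_1\le\kappa B$.

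*Proof:* Given a schedule, use $r_i(x)=\ln\tau_i(x)$. The total length released by time $t$ is at most $e^t$, so Lemma 3.1 bounds the expected cost by $\frac2h\mathbb E[e^R]$.

On the path where the schedule finds its goal, $R_i=\ln\tau^*+hV$, with $V$ independent of the goals. Hence the expected cost is at most
$$\tfrac2h\,\mathbb E[e^{hV}]\,\mathbb E[\tau^*]=\kappa(h)\,\mathbb E[\tau^*].$$
Take $h=h^*$ and the infimum over schedules. ■

### B. The dithered index

The release times just used depend on all the paths at once. We now show that, with one goal, the index gives the same guarantee. Define
$$H(\delta)=\frac{|\delta|}{h}e^{-|\delta|},\qquad N(\delta)=\tfrac12e^{|\delta|}\big((1-|\delta|/h)^+\big)^2,\qquad K=\tfrac12G+H+N.$$

*Lemma 3.3:* The dithered index policy satisfies
$$C_h=D_0+\tfrac12\langle G\rangle+\langle H\rangle+\sum_{i\ne j}N_{ij}\le D_0+\langle K\rangle. \tag{III.2}$$

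*Proof:* Suppose that the goal lies on path $i$ at level $\sigma$. It is found by the excursion at $\sigma+hV$. The cost is its distance plus twice the total depth of the earlier excursions.

Consider a point of level $\sigma'=\sigma-\delta$. If it lies on path $i$, the earlier excursions that cover it are those in $[\sigma',\sigma)$, and their mean number is $\delta^+/h$. If it lies on another path, independence of the offsets makes the mean number
$$\psi(\delta)=\mathbb E(\delta/h+V)^+.$$
For $\delta\ge0$ we have $\psi(\delta)=\delta/h+\frac12$ and $\psi(-\delta)=\frac12((1-\delta/h)^+)^2$. Thus
$$\psi(\delta)e^{-\delta}+\psi(-\delta)e^{\delta}=K(\delta). \tag{III.3}$$

Integrate against probability $e^{-\sigma}u_i(d\sigma)$ and length $e^{\sigma'}u_j(d\sigma')$, and symmetrize. The result is
$$C_h=D+\sum_iH_{ii}+\sum_{i\ne j}K_{ij},$$
which rearranges to the equality in Equation III.2. The inequality holds because $N\ge0$. ■

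The ratio $K/G$ is unbounded, so we cannot compare Equations II.2 and III.2 one pair of points at a time. We compare them as quadratic forms.

*Lemma 3.4:* $\langle K\rangle\le\frac12\kappa(h)\langle G\rangle$ and $\langle H\rangle\le\frac1h\langle G\rangle$.

*Proof:* Put $w=1+\mathrm i\xi$. Since $\int\psi(\delta)e^{-w\delta}d\delta=\mathbb E[e^{whV}]/(hw^2)$, Equation III.3 gives the last of the Fourier transforms
$$\widehat G(\xi)=\frac2{|w|^2},\qquad \widehat H(\xi)=\frac2h\operatorname{Re}\frac1{w^2},\qquad \widehat K(\xi)=\frac2h\operatorname{Re}\frac{\mathbb E[e^{whV}]}{w^2}.$$
Hence $|\widehat H|\le\widehat G/h$ and $|\widehat K|\le\mathbb E[e^{hV}]\,\widehat G/h=\frac12\kappa(h)\widehat G$.

Each kernel is continuous and integrable, with an integrable transform. If $u=\sum_iu_i$ is finite, then $\langle Q\rangle=\frac1{2\pi}\int\widehat Q\,|\widehat u|^2$ for each of them, and the claim follows. In general, restrict $u$ to $[-n,n]$, where its mass is at most $e^n$, and use monotone convergence. ■

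*Theorem 3.5:* In the one-goal CPP, the dithered index policy satisfies
$$C_{h^*}\le\kappa B,\qquad C_{h^*}\le\tfrac\kappa2(\mathrm{OPT}_1+D),\qquad C_2\le2\,\mathrm{OPT}_1.$$

*Proof:* Lemmas 3.3 and 3.4 give $C_{h^*}\le\kappa(D_0+\frac12\langle G\rangle)$. The first two claims now follow from Equation II.2.

For $h=2$, the maximum of $e^\delta(1-\delta/2)$ is $e/2$, so $N\le\frac{e^2}8G\le G$. Also $\langle H\rangle\le\frac12\langle G\rangle$. Therefore
$$C_2\le D_0+\langle G\rangle+\sum_{i\ne j}G_{ij}\le2\Big(D+\sum_{i\ne j}G_{ij}\Big)\le2\,\mathrm{OPT}_1.\qquad ■$$

### C. Relaxation

In the relaxed CPP, failure probabilities on different paths multiply. When every path contributes little, the offsets therefore produce a geometric mean of failure probabilities, which is smaller than the arithmetic mean behind $\kappa$. A path that contributes a lot does not benefit from this averaging. We compensate by releasing its points early, and show that the early release can be afforded.

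Fix a schedule of finite expected cost, and take $h=2$. In this subsection $F_i(x)=\int_0^xf_i$. The function
$$\Phi(t)=\sum_iF_i(z_i(t))$$
is continuous, nondecreasing and unbounded, and $\mathbb P(\tau^*>t)=e^{-\Phi(t)}$. We use it as a clock.

Set $s_i(x)=\Phi(\tau_i(x))$, with $s_i(x)=\infty$ for points that are never reached. Since $\tau^*\ge\sum_iz_i(\tau^*)$,
$$\mathbb E[\tau^*]\ge\sum_i\int e^{-s_i(x)}dx. \tag{III.4}$$

For $s\ge0$, let $\Lambda_i(s)=F_i(z_i(t))$, where $\Phi(t)=s$. The choice of $t$ does not matter. Set $\Lambda_i(s)=0$ for $s<0$. These functions are nondecreasing and sum to $s^+$, so each is $1$-Lipschitz. Define
$$\bar\Lambda_i(t)=\frac12\int_{t-2}^t\Lambda_i(y)\,dy,\qquad A_i(s,t)=\frac12\int_{t-2}^t(\Lambda_i(s)-\Lambda_i(y))^+dy.$$
The release times are
$$r_i(x)=s_i(x)-\eta_i(s_i(x)),\qquad \eta_i(s)=\max_{0\le v\le2}v\big(e^{A_i(s,s+v)}-1\big). \tag{III.5}$$
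Points that the schedule never reaches are never released.

We check that these times are admissible. For $v\in[0,2]$ and $w=1-v/2$,
$$A_i(s,s+v)=\frac12\int_0^{2w}(\Lambda_i(s)-\Lambda_i(s-y))\,dy\le w^2, \tag{III.6}$$
and this expression is $w$-Lipschitz in $s$. Since $(1-w^2)e^{w^2}\le1$, each function inside the maximum in Equation III.5 has Lipschitz constant at most
$$2(1-w)we^{w^2}\le\frac{2w}{1+w}\le1.$$
Thus $s-\eta_i(s)$ is continuous and nondecreasing. It vanishes at zero, and it tends to infinity because $\eta_i$ is bounded. The requirements of Definition 2.3 follow.

*Lemma 3.6:* For every $t$, and every $x\ge0$ with $s_0=s_i(x)<\infty$,
$$\mathbb P(R_i>t,\ X_i>x)\le\exp\big(-\bar\Lambda_i(t)-A_i(s_0,t)\big).$$
In particular, taking $x=0$ gives $\mathbb P(R_i>t)\le e^{-\bar\Lambda_i(t)}$.

*Proof:* We drop the subscript from $\Lambda$, $A$ and $\eta$. The event $X_i>x$ has probability $e^{-\Lambda(s_0)}$. Given this event, $s_i(X_i)$ exceeds $s$ with probability $e^{-\lambda(s)}$, where
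$$\lambda(s)=(\Lambda(s)-\Lambda(s_0))^+.$$

Put $\omega(s)=\operatorname{clip}((t-s)/2)$. Given $s_i(X_i)=s$, the probability that $R_i\le t$ is
$$\operatorname{clip}\big((t-s+\eta(s))/2\big)\ge\omega(s)e^{A(s,t)}.$$
Indeed, the right side is zero for $s\ge t$, and both sides are one for $s\le t-2$. Otherwise take $v=t-s$ in Equation III.5, and note that the right side is at most $(1-w)e^{w^2}\le1$.

Now let
$$M(s)=\int_{-\infty}^s\omega\,d\lambda=\frac12\int_{t-2}^t\min\{\lambda(y),\lambda(s)\}\,dy.$$
Then
$$\lambda(s)-M(s)=\frac12\int_{t-2}^t(\lambda(s)-\lambda(y))^+dy\le A(s,t).$$
Consequently,
$$\mathbb P(R_i\le t\mid X_i>x)\ge\int\omega(s)e^{A(s,t)-\lambda(s)}d\lambda(s)\ge\int e^{-M}dM=1-e^{-M(\infty)}.$$
Finally, $\Lambda(s_0)+M(\infty)=\bar\Lambda(t)+A(s_0,t)$, because both sides are the mean of $\max\{\Lambda(y),\Lambda(s_0)\}$ over $y\in[t-2,t]$. ■

The next lemma shows that the extra factor $e^{-A}$ pays for the early release.

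*Lemma 3.7:* Let $\alpha:\mathbb R\to[0,\infty)$ be continuous, nonincreasing, and convex on $[0,2]$, with $\alpha(0)\le1$ and $\alpha(2)=0$. If $\eta=\max_{0\le v\le2}v(e^{\alpha(v)}-1)$, then
$$\int_{-\eta}^\infty e^{-v-\alpha(v)}dv\le1.$$

*Proof:* The case $\eta=0$ is immediate. Otherwise the maximum is attained at some $v^*\in(0,2)$ with $\alpha(v^*)>0$. A supporting line of $\alpha$ at $v^*$ has the form $p(1-v/c)$, where $0<p\le1$ and $v^*<c\le2$.

Use $\alpha\ge p$ on $[-\eta,0]$, the supporting line on $[0,c]$, and $\alpha\ge0$ afterwards. The integral is then at most $1+e^{-p}(e^\eta-1-I(c))$, where
$$I(c)=\int_0^ce^{-v}(e^p-e^{pv/c})\,dv=\int_0^1pe^{py}(1-e^{-cy})\,dy.$$
We must show that $\eta\le\ln(1+I(c))$.

With $q=v^*/c$, we have $\eta=cq(e^{p(1-q)}-1)$. For fixed $p$, the function $\ln(1+I(c))$ is concave in $c$ and vanishes at zero. It therefore suffices to prove, for all $p,q\in[0,1]$, that
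$$2q(e^{p(1-q)}-1)\le\ln(1+I(2)). \tag{III.7}$$

The quantity $q(1-q)^n$ is at most $1/4$ for $n=1$, at most $4/27$ for $n=2$, and at most $27/256$ for $n\ge3$. Expanding the exponential bounds the left side of Equation III.7 by
$$\frac p2+\Big(\frac4{27}+\frac{27}{128}\big(e-\tfrac52\big)\Big)p^2\le\frac p2+\frac{p^2}5.$$
The series of $e^{p/2+p^2/5}$ has nonnegative coefficients, and their sum is $e^{0.7}<2.014$. Hence
$$e^{p/2+p^2/5}-1\le0.5p+0.325p^2+0.189p^3.$$
On the other side, $e^{py}\ge1+py+p^2y^2/2$ gives
$$I(2)\ge\frac{1+e^{-2}}2p+\frac{1+3e^{-2}}4p^2+\frac{1+15e^{-2}}{24}p^3\ge0.567p+0.351p^2+0.126p^3.$$
The difference of the two cubics is $0.067p+0.026p^2-0.063p^3\ge0$. This proves Equation III.7. ■

*Theorem 3.8:* In the relaxed CPP, $\mathrm{OPT}_1\le eB$.

*Proof:* Fix a point with $s_0=s_i(x)<\infty$, and put $\alpha(v)=A_i(s_0,s_0+v)$. This function is nonincreasing, since it averages a nonincreasing function over a moving window. On $[0,2]$ its derivative is $\frac12(\Lambda_i(s_0+v-2)-\Lambda_i(s_0))$, which is nondecreasing. Equation III.6 gives $\alpha(0)\le1$ and $\alpha(2)=0$.

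Goals and offsets are independent across paths, and $\sum_j\bar\Lambda_j(t)\ge t-1$. Lemmas 3.1, 3.6 and 3.7 therefore give, for almost every such point,
$$n_i(x)\le\int_{s_0-\eta_i(s_0)}^\infty e^{1-t-A_i(s_0,t)}dt\le e\cdot e^{-s_i(x)}.$$
Integrate over all points, apply Equation III.4, and take the infimum over schedules. ■

## IV. Examples

We now show that both constants are sharp, even when the paths are identical. Fix $\varepsilon\in(0,1]$ and a large integer $J$. Put $\theta_j=e^{\varepsilon j}$ and $\Theta=\theta_J$. In each example, $m$ is large compared with these parameters and with $k$.

For lower bounds on $\mathrm{OPT}_k$ it suffices to consider deterministic policies. Parametrize one by total distance walked. Let epoch $0$ be $[0,m]$, and let epoch $j$ be $(m\theta_{j-1},m\theta_j]$ for $1\le j\le J$. If $c_{ij}$ is the distance walked on path $i$ during epoch $j$, then
$$\sum_{i,j}c_{ij}/\theta_j\le m(1+\ln\Theta). \tag{IV.1}$$

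Call a path *ordinary* if no agent is on it, away from the origin, at the end of any epoch. All but at most $k(J+1)$ paths are ordinary. If the frontier of an ordinary path advances to depth $d$ during epoch $j$, then $c_{ij}\ge2d$.

### A. One goal

*Theorem 4.1:* For each fixed $k$, the supremum of $\mathrm{OPT}_k/B$ over all $m$ and all one-goal priors with $B<\infty$ is $\kappa$.

*Proof:* Theorem 3.2 gives the upper bound. For the lower bound, choose the goal's path uniformly. Independently choose its distance $Y\le\Theta$, with $\mathbb P(Y>y)=1/y$ for $1\le y<\Theta$. The schedule $z_i(t)=t/m$ shows that $B\le m(1+\ln\Theta)$.

Let $T$ be the cost of a policy. Let $T'$ be the end of the epoch in which the goal is found, or $m\Theta$ if it is not found by then. We have $T'\le e^\varepsilon T+m$.

Consider an ordinary path $i$, and truncate its frontier at $\Theta$. Let $d_1<\dots<d_n$ be the values above $d_0=1$ that this frontier takes at the ends of epochs. Let $j(l)$ be the epoch in which $d_l$ is first reached. Then
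$$\mathbb E[T';X_i<\infty]+\kappa\sum_j\frac{c_{ij}}{\theta_j}\ge\sum_{l=1}^n\left[\theta_{j(l)}\Big(\frac1{d_{l-1}}-\frac1{d_l}\Big)+\frac{2\kappa d_l}{\theta_{j(l)}}\right]+\frac\Theta{d_n}-1.$$

By the arithmetic–geometric mean inequality and Equation I.1, each bracket is at least
$$2\sqrt{2\kappa(d_l/d_{l-1}-1)}\ge2\kappa\ln(d_l/d_{l-1}).$$
Also $y-1\ge2\kappa\ln y-7$ for all $y>0$, as one checks at the minimizer $y=2\kappa$. The right side of the bound for path $i$ is therefore at least $2\kappa\ln\Theta-7$.

Summing over ordinary paths and using Equation IV.1 gives
$$\mathbb E[T']\ge(m-k(J+1))(2\kappa\ln\Theta-7)-\kappa m(1+\ln\Theta).$$
Hence
$$\liminf_{m\to\infty}\frac{\mathrm{OPT}_k}B\ge e^{-\varepsilon}\,\frac{\kappa\ln\Theta-12}{1+\ln\Theta}.$$
Let $J\to\infty$, and then $\varepsilon\to0$. ■

### B. Poisson goals

*Theorem 4.2:* For each fixed $k$, the supremum of $\mathrm{OPT}_k/B$ over all $m$ and all instances of the relaxed CPP with $B<\infty$ is $e$.

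*Proof:* Theorem 3.8 gives the upper bound. For the lower bound, take
$$\int_0^xf_i=\frac{\ln\max(1,x)+x/\Theta}m.$$
The schedule $z_i(t)=t/m$ shows that $B\le m(2+\ln\Theta)$.

Let $d_{ij}$ be the larger of $1$ and the frontier of path $i$ at the end of epoch $j$. Put
$$w_j=\frac1m\sum_i\ln\frac{\theta_j}{d_{ij}}-\frac{\theta_j}\Theta,\qquad \bar w=\frac1{J+1}\sum_{j=0}^Jw_j.$$
The frontiers sum to at most $m\theta_j$, so the search survives epoch $j$ with probability at least $e^{w_j}/\theta_j$. That epoch has length at least $m(1-e^{-\varepsilon})\theta_j$. By Jensen's inequality,
$$\mathbb E[T]\ge m(1-e^{-\varepsilon})(J+1)e^{\bar w}. \tag{IV.2}$$

On an ordinary path, divide the epochs into maximal runs on which $d_{ij}$ is constant. Consider a run of $n$ epochs that starts at $j$, and put $y=n\varepsilon$ and $b=\ln(d_{ij}/\theta_j)$. It contributes $y^2/2-\varepsilon y/2-by$ to $\varepsilon\sum_j\ln(\theta_j/d_{ij})$. Moreover $c_{ij}/\theta_j\ge2e^b$, except possibly for an initial run with $d_{i0}=1$, where $2e^b=2$.

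For all $y\ge0$ and all real $b$,
$$y^2/2-by+2e^b\ge2y.$$
This is clear if $b\le-2$. Otherwise the difference is smallest at $y=b+2$, where it is nonnegative because $e^{b/2}\ge1+b/2$. Summing over the runs yields
$$\varepsilon\sum_j\ln\frac{\theta_j}{d_{ij}}+\sum_j\frac{c_{ij}}{\theta_j}\ge(2-\varepsilon/2)\,\varepsilon(J+1)-2.$$

On the remaining paths, $\ln(\theta_j/d_{ij})\ge-\ln m$. Also $\varepsilon\sum_j\theta_j/\Theta\le2$. Averaging over the paths and using Equation IV.1, we obtain
$$\bar w\ge1-\frac\varepsilon2-\frac5{\varepsilon(J+1)}-o(1)$$
as $m\to\infty$, uniformly over policies.

Substitute this into Equation IV.2, and let $m\to\infty$ and then $J\to\infty$. The supremum is at least $e^{1-\varepsilon/2}(1-e^{-\varepsilon})/\varepsilon$, which tends to $e$ as $\varepsilon\to0$. ■

### C. Deterministic indices

The last example shows why the paths need different offsets. Use one agent and the prior of Section IV-A, with $Y$ rounded up to $\{\theta_1,\dots,\theta_J\}$. Then $B\le me^\varepsilon(1+\ln\Theta)$.

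As in [12], the state of a path is $(a,z)$, where $z$ is its frontier and $a=1$ marks the active path. A *deterministic index policy* uses one real function $\gamma(a,z)$ for all of these identical paths, with $\gamma(1,z)\le\gamma(0,z)$. The function may depend on $m$ and on the prior.

At each newly reached support point, the agent continues unless its path is finished or another unfinished path has a strictly smaller index. In those cases it switches to an unfinished path of least index. The Whittle policy of [12] has this form when it decides at support points and resolves ties in favor of the active path.

*Theorem 4.3:* For every $\beta'<\beta$, there are $\varepsilon$ and $J$ such that, for all large $m$, every deterministic index policy has expected cost at least $\beta'B$ on this prior. In particular, the parameters can be chosen so that every such policy costs at least $1.16\,\mathrm{OPT}_1$.

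*Proof:* We first show that the policy works in rounds. Suppose that all frontiers equal $z<\Theta$. Let $z'$ be the first support point in $(z,\Theta)$ with $\gamma(1,z')>\gamma(0,z)$, or $\Theta$ if there is none.

A path left at $z'$ is either finished or has index $\gamma(0,z')>\gamma(0,z)$. So, while some other path remains at $z$, the least competing index is $\gamma(0,z)$. The active path is then searched exactly to $z'$, and the agent switches to a path at $z$. The last path faces no smaller competing index and also reaches $z'$ without interruption. All frontiers now equal $z'$.

Let $S(z)$ be the probability that the goal's distance exceeds $z$. For $2\le q\le m-1$, the $q$th visit of the round is a round trip of length $2z'$. It is completed with probability $((m-q)S(z)+qS(z'))/m$. Summing over $q$, the round contributes at least
$$(m-3)\,z'(S(z)+S(z'))$$
to the expected cost.

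Put $r=z'/\max(1,z)$. Then $z'(S(z)+S(z'))=r+1\ge\beta\ln r$, except in the last round, where the term $1$ is absent. The product of the ratios $r$ is $\Theta$, so the expected cost is at least $(m-3)(\beta\ln\Theta-1)$.

Comparing this with $B\le me^\varepsilon(1+\ln\Theta)$ proves the first claim. The second follows from $\mathrm{OPT}_1\le\kappa B$ and $\beta/\kappa>1.16$. ■

The asymptotic optimality result of [13], cited in [12], concerns a number of servers that grows with the number of arms. Theorem 4.3 shows that it does not carry over to a single agent on many paths.

## V. Conclusion

For any fixed number of agents paying for total distance, the worst-case price of backtracking over all numbers of paths is $\kappa\approx3.088$ with one goal and $e\approx2.718$ with Poisson goals. The independence relaxation therefore lowers the worst-case price. By Theorem 3.2, no dependence among the goals is worse than having exactly one. In that case an index policy achieves the factor $\kappa$, using one random offset per path.

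We have not determined the exact price for a fixed number of paths, or the price when several agents minimize elapsed time. The policy that achieves $e$ uses a clock shared by all paths, and it remains open whether an index policy can match it.
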